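# Rank thresholds for strong convergence of a split extragradient algorithm with an angle-bounded affine part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient algorithm of Wang, Zhang, Wang and Guo for split pseudomonotone equilibrium and fixed point problems converges weakly. We study when the convergence is strong, assuming that the problem in the first space is unconstrained and affine with angle-bounded (for instance, positive self-adjoint) linear parts. It is strong if the coupling operator has rank one. It is also strong if the second space is a plane and the second bifunction has quadratic growth, which includes every planar convex constraint. Both results are sharp. Strong convergence can fail for a coupling of rank two whose only nonlinear ingredient is the exponential cone in $\mathbb R^3$. It can also fail in the plane under any prescribed growth of smaller than quadratic order. These counterexamples exist for a linear nonexpansive mapping $T$ exactly when $I-T$ has nonclosed range.

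**Keywords.** Split equilibrium problem; Extragradient algorithm; Strong convergence; Exponential cone.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15.

## 1. Introduction

Let $C_1$ and $C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $A:H_1\to H_2$ be bounded and linear, and let $T:C_1\to H_1$ be nonexpansive. For a bifunction $f_i:C_i\times C_i\to\mathbb R$, put
$$EP(f_i)=\{x\in C_i: f_i(x,y)\ge0,\ \forall y\in C_i\}.$$
The split equilibrium and fixed point problem asks for a point of
$$\mathcal S=\{x\in Fix(T)\cap EP(f_1): Ax\in EP(f_2)\}.$$

In 2008, Tran, Muu and Nguyen [1] studied the extragradient step $(y,t)=\mathrm{EG}(\lambda f,x)$ for a bifunction $f$ on a set $C$:
$$y=\operatorname*{argmin}_{z\in C}\{\lambda f(x,z)+\tfrac12\|z-x\|^2\},\qquad t=\operatorname*{argmin}_{z\in C}\{\lambda f(y,z)+\tfrac12\|z-x\|^2\}.$$
In 2019, Wang, Zhang, Wang and Guo [2, Algorithm 3.3] applied it in both spaces. Starting from $x_0\in C_1$, they set
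$$\begin{cases}
s_n=P_{C_2}Ax_n, & (y_n,t_n)=\mathrm{EG}(\lambda_nf_2,s_n),\\
v_n=P_{C_1}[x_n-\gamma A^*(Ax_n-t_n)], & (z_n,w_n)=\mathrm{EG}(\lambda_nf_1,v_n),\\
l_n=\beta_nx_n+(1-\beta_n)w_n, & x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_{C_1}Tl_n.
\end{cases}\tag{1.1}$$
They proved weak convergence of (1.1), and added a shrinking projection step to obtain strong convergence. Their numerical example nevertheless monitors (1.1) in norm. In that example the bifunctions come from linear operators and $A$ has rank one. This raises the question of whether a coupling of small rank can force strong convergence.

Weakly convergent methods need not converge strongly. In 1975, Genel and Lindenstrauss [3] showed this for averaged mappings. Baillon [4] did so for subgradient flows in 1978, and Güler [5] for the proximal point algorithm in 1991. In 2004, Hundal [6] constructed a hyperplane and a cone for which alternating projections do not converge in norm. His example was carried over to other methods in [7, 8, 9], and Bauschke and Tung [10] recently found a simpler family of cones. The nonlinear object in these examples is designed for the purpose and involves infinitely many variables. Known sufficient conditions for norm convergence include oddness [11], lattice structure [12], and regularity of the operators and sets [13].

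We consider the case in which the nonlinearity acts through only a few linear functionals. Suppose that $C_1=H_1$ and that $I-T$ and $f_1$ are given by affine operators with angle-bounded linear parts. Under the hypotheses of [2], Theorems 3.6 and 3.8 give the following answers.

| Coupling | Second problem | Convergence of (1.1) |
|---|---|---|
| $\operatorname{rank}A\le1$ | arbitrary | strong |
| $\dim H_2=2$ | quadratic growth, e.g. $f_2=0$ with any $C_2$ | strong |
| $\dim H_2=2$ | any prescribed growth $o(\operatorname{dist}^2)$ | may be only weak |
| $\dim H_2=3$, $\operatorname{rank}A=2$ | $f_2=0$, $C_2$ the exponential cone | may be only weak |

The positive results require no symmetry, smoothness or algebraic structure of $C_2$, and no closed range condition. The counterexamples can be built on any linear nonexpansive $T$ for which $I-T$ has nonclosed range. One operator $A$ serves for all admissible parameters, and only the starting point depends on them. Section 4 derives the same threshold between dimensions two and three for the proximal point algorithm.

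Our construction moves the iterates along successive quarter circles, an idea from [4, 6]. It uses the flatness of the exponential cone, whose effect on error bounds was analyzed by Lindstrom, Lourenço and Pong [14]. The new point is that a single function of two fixed linear functionals can drive all the turns.

## 2. Preliminaries

Throughout, $\mathcal S\ne\emptyset$ and each $f=f_i$ satisfies the conditions of [2, Section 2]:

- (b1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (b2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$, where $c_1,c_2>0$;
- (b3) $f(x,\cdot)$ is convex and subdifferentiable;
- (b4) $f$ is jointly weakly sequentially continuous.

Then $E=EP(f_2)$ is closed and convex. We call the parameters *admissible* if $\gamma>0$, $\gamma\|A\|^2<1$, $\alpha_n,\beta_n\in(0,1)$ and
$$0<\delta_1\le\lambda_n\le\delta_2<\min\{\tfrac1{2c_1},\tfrac1{2c_2}\},\quad \inf_n\alpha_n(1-\alpha_n)>0,\quad \inf_n\beta_n(1-\beta_n)>0.$$
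Algorithm (1.1) is always run with admissible parameters. We omit its stopping test, since the sequence is constant once it reaches $\mathcal S$.

**Theorem 2.1.** [2, Theorem 3.4] *The sequence $\{x_n\}$ in (1.1) converges weakly to a point of $\mathcal S$.*

The next inequality is the standard extragradient estimate [1], with the term $f(y,w)$ retained.

**Lemma 2.2.** *If $x,w\in C$ and $(y,t)=\mathrm{EG}(\lambda f,x)$, then*
$$\|t-w\|^2\le\|x-w\|^2+2\lambda f(y,w)-(1-2\lambda c_1)\|x-y\|^2-(1-2\lambda c_2)\|y-t\|^2.$$

*Proof.* The optimality conditions give
$$\langle x-t,w-t\rangle\le\lambda\big(f(y,w)-f(y,t)\big),\qquad \langle x-y,t-y\rangle\le\lambda\big(f(x,t)-f(x,y)\big).$$
Add them, apply (b2), and express the inner products by squared norms. □

We say that a sequence of vectors is in $\ell^2$ if its norms are square summable. Put $r_n=Ax_n-t_n$.

**Lemma 2.3.** *Let $C_1=H_1$ and $p\in\mathcal S$. Then $\|l_n-p\|$ and $\|x_{n+1}-p\|$ are at most $\|x_n-p\|$, and*
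$$\langle r_n,Ax_n-y\rangle\ge0,\quad\forall y\in E.\tag{2.1}$$
*The sequences $r_n$, $s_n-y_n$, $y_n-t_n$, and the differences of any two of $x_n,v_n,z_n,w_n,l_n,Tl_n,x_{n+1}$, are in $\ell^2$. Their $\ell^2$ norms are at most $\|x_0-p\|$ times a constant independent of $x_0$.*

*Proof.* Put $c=1-2\delta_2\max\{c_1,c_2\}>0$ and $B_n=\|s_n-y_n\|^2+\|y_n-t_n\|^2$. For $y\in E$, Lemma 2.2 and (b1) give
$$2\langle r_n,Ax_n-y\rangle=\|r_n\|^2+\|Ax_n-y\|^2-\|t_n-y\|^2\ge\|r_n\|^2+cB_n.$$
This proves (2.1). Taking $y=Ap$, and then applying Lemma 2.2 to $f_1$, we obtain
$$\begin{aligned}
\|v_n-p\|^2&\le\|x_n-p\|^2-\gamma(1-\gamma\|A\|^2)\|r_n\|^2-\gamma cB_n,\\
\|w_n-p\|^2&\le\|v_n-p\|^2-c\|v_n-z_n\|^2-c\|z_n-w_n\|^2.
\end{aligned}$$
In particular, $\|l_n-p\|\le\|x_n-p\|$. Since $T$ is nonexpansive,
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-\alpha_n(1-\alpha_n)\|x_n-Tl_n\|^2\\&-(1-\alpha_n)(1-\beta_n)\big(\|x_n-p\|^2-\|w_n-p\|^2\big).\end{aligned}\tag{2.2}$$
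Sum (2.2) over $n$. The remaining differences are controlled by $x_n-v_n=\gamma A^*r_n$ and the definitions of $l_n$ and $x_{n+1}$. □

A bounded linear operator $Q$ is *angle-bounded* if $\langle Qx,x\rangle\ge0$ for all $x$ and, for some $\kappa$,
$$|\langle Qx,y\rangle|\le\kappa\langle Qx,x\rangle^{1/2}\langle Qy,y\rangle^{1/2},\quad\forall x,y.$$
Positive self-adjoint operators have this property with $\kappa=1$. We shall use two further conditions.

**(L)** $C_1=H_1$ and $f_1(x,y)=\langle Fx,y-x\rangle$. The operators $I-T$ and $F$ are affine, and their linear parts $Q_1$ and $Q_2$ are angle-bounded.

**(G)** For every bounded set $B\subset C_2$ there is $\mu>0$ such that $-f_2(y,P_Ey)\ge\mu\operatorname{dist}(y,E)^2$ for all $y\in B$.

For $f_2(y,z)=g(z)-g(y)$, condition (G) is the usual quadratic growth of $g$. For $f_2=0$ it always holds, because $E=C_2$.

Finally, let $S$ be a bounded positive self-adjoint operator on a Hilbert space $H$, let $D=S^{1/2}$, and let $M$ be a closed subspace. For $n\ge1$, define
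$$\langle x,y\rangle_n=\langle x,y\rangle+n\langle Dx,Dy\rangle,\qquad R_n=(I+nS)^{-1},$$
and write $\|\cdot\|_n$ for the associated norm. Then $\langle R_na,x\rangle_n=\langle a,x\rangle$ and $\|R_na\|_n\le\|a\|$. The orthogonal complement of $M$ for $\langle\cdot,\cdot\rangle_n$ is $R_n(M^\perp)$. Let $\Pi_n$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto this complement, and put $R_n^0=(I-\Pi_n)R_n$.

**Lemma 2.4.** *For every $a\in H$, we have $R_na\to P_{\ker S}a$, $R_n^0a\to P_{M\cap\ker S}a$, and*
$$\sum_{n\ge1}\|DR_na\|^2\le\|a\|^2,\qquad\sum_{n\ge1}\|DR^0_na\|^2\le\|a\|^2.$$

*Proof.* For $R_n$, use the spectral theorem and the bound $\sum_{n\ge1}s(1+ns)^{-2}\le1$ for $s\ge0$. The vector $R^0_na\in M$ satisfies $\langle R_n^0a,\xi\rangle_n=\langle a,\xi\rangle$ for all $\xi\in M$. Hence $R_n^0=(I+nS_0)^{-1}P_M$, where $S_0=P_MS|_M$, and the same argument applies to $S_0$. □

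## 3. Main results

In the first four lemmas, $H,S,D,M$ are as above. We consider sequences $\{x_n\},\{u_n\}\subset H$ for which there is $\{\eta_n\}\in\ell^2$ with
$$\|Dx_n\|\le\eta_n,\qquad|\langle x_n-x_{n+1}-u_n,\xi\rangle|\le\eta_n\|D\xi\|,\quad\forall\xi\in H.\tag{3.1}$$
Put $\eta_n'=\eta_n+\frac1n\sum_{k<n}\eta_k$. Hardy's inequality shows that $\{\eta'_n\}\in\ell^2$.

**Lemma 3.1.** *Suppose that (3.1) holds, $u_n\in M^\perp$ and $x_n\rightharpoonup0$. Then*
$$\|x_n-\Pi_nx_n\|_n\le\sqrt n\,\eta_n'+o(1)\qquad\text{and}\qquad\{D\Pi_nx_n\}\in\ell^2.$$

*Proof.* The vector $\xi_n=x_n-\Pi_nx_n-R_n^0x_0$ lies in $M$. By (3.1),
$$\|\xi_n\|_n^2=\langle x_n-x_0,\xi_n\rangle+n\langle Dx_n,D\xi_n\rangle\le n\eta_n'\|D\xi_n\|\le\sqrt n\,\eta'_n\|\xi_n\|_n.$$
Thus $\|\xi_n\|_n\le\sqrt n\,\eta_n'$ and $\|D\xi_n\|\le\eta'_n$. The second assertion now follows from Lemma 2.4.

For $\xi\in M\cap\ker S$, the number $\langle x_n,\xi\rangle$ is constant by (3.1), and hence zero. So $P_{M\cap\ker S}x_0=0$ and $\|R_n^0x_0\|_n^2=\langle x_0,R_n^0x_0\rangle\to0$. This gives the first assertion. □

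**Lemma 3.2.** *In Lemma 3.1, suppose also that $M$ has codimension one and $\{\|x_n\|\}$ is nonincreasing. Then $\|x_n\|\to0$.*

*Proof.* Assume that $\|x_n\|\downarrow\ell>0$. Write $M^\perp=\mathbb Re$ and put
$$\kappa_n=\|DR_ne\|/\|R_ne\|_n\le n^{-1/2}.$$
Since $\Pi_nx_n$ is a multiple of $R_ne$, Lemma 3.1 gives, for large $n$,
$$\|D\Pi_nx_n\|=\kappa_n\|\Pi_nx_n\|_n\ge\kappa_n(\ell/2-\sqrt n\,\eta_n')\ge\kappa_n\ell/2-\eta_n'.$$
Hence $\{\kappa_n\}\in\ell^2$. The positive numbers $\varphi_n=\langle R_ne,e\rangle=\|R_ne\|_n^2$ satisfy
$$\varphi_n-\varphi_{n+1}=\langle SR_nR_{n+1}e,e\rangle\le\|DR_ne\|^2=\kappa_n^2\varphi_n.$$
Therefore $\lim\varphi_n>0$, so the strong limit of $R_ne$ is nonzero.

Since $\{\eta_n'\}\in\ell^2$, we have $\sqrt n\,\eta_n'\to0$ along a subsequence. Along it, $x_n$ differs by $o(1)$ from a bounded multiple of $R_ne$. A further subsequence therefore converges strongly. Its limit must be $0$, contradicting $\ell>0$. □

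In codimension two we first study a simpler iteration. Let $K\subset H$ be closed and convex with $0\in K$. A *proximal sequence* for $(S,K)$ is given by $\zeta_0\in K$ and
$$\zeta_n=\operatorname*{argmin}_{z\in K}\{\tfrac12\langle Sz,z\rangle+\tfrac12\|z-\zeta_{n-1}\|^2\}.$$
With $d_n=\zeta_{n-1}-\zeta_n$, the optimality condition reads
$$d_n=S\zeta_n+\nu_n,\qquad\langle\nu_n,z-\zeta_n\rangle\le0,\quad\forall z\in K.\tag{3.2}$$
Consequently,
$$\|\zeta_{n-1}\|^2-\|\zeta_n\|^2=\|d_n\|^2+2\|D\zeta_n\|^2+2\langle\nu_n,\zeta_n\rangle.\tag{3.3}$$
All three terms on the right are nonnegative, and hence summable.

**Lemma 3.3.** *If $0\in K$, $K+M=K$ and $M$ has codimension two, then every proximal sequence for $(S,K)$ converges strongly.*

*Proof.* The proximal point algorithm converges weakly to a minimizer [15], which here is a point of $K\cap\ker S$. After a translation, $\zeta_n\rightharpoonup0$. Assume that $\|\zeta_n\|\downarrow\ell>0$.

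By (3.2), we have $\nu_n\in M^\perp$, $\langle\nu_n,d_n\rangle\le0$ and, for $n\ge2$, $\langle\nu_{n-1}-\nu_n,d_n\rangle\ge0$. Thus
$$\begin{aligned}
\|d_n\|^2&\le\langle D\zeta_n,Dd_n\rangle\le\tfrac12\big(\|D\zeta_{n-1}\|^2-\|D\zeta_n\|^2\big),\\
\|Dd_n\|^2&\le\langle d_{n-1}-d_n,d_n\rangle\le\tfrac12\big(\|d_{n-1}\|^2-\|d_n\|^2\big).
\end{aligned}$$
Summation by parts gives first $\sum n\|d_n\|^2<\infty$ and then $\sum n^2\|Dd_n\|^2<\infty$. So $h_n=\|D\zeta_n\|+n\|Dd_n\|$ is in $\ell^2$.

Put $\hat\nu_n=R_n\nu_n$. By (3.2),
$$|\langle d_n-\hat\nu_n,\xi\rangle_n|=|\langle D\zeta_n+nDd_n,D\xi\rangle|\le h_n\|D\xi\|,\quad\forall\xi\in H.\tag{3.4}$$
Taking $\xi=\hat\nu_n$ and using $\langle d_n,\hat\nu_n\rangle_n=\langle d_n,\nu_n\rangle\le0$, we get
$$\|\hat\nu_n\|_n^2\le h_n\|D\hat\nu_n\|.\tag{3.5}$$

The sequence $\{\zeta_n\}$ satisfies (3.1) with $u_n=\nu_{n+1}$ and $\eta_n=\|D\zeta_n\|$. This $\eta_n$ is nonincreasing and square summable, so $\sqrt n\,\eta_n\to0$ and $\sqrt n\,\eta_n'\to0$. By Lemma 3.1, $\|\Pi_n\zeta_n\|_n\ge\ell/2$ for large $n$. For those $n$, put
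$$p_n=\Pi_n\zeta_n/\|\Pi_n\zeta_n\|_n,\qquad\epsilon_n=\|Dp_n\|.$$
Then $\{\epsilon_n\}\in\ell^2$, again by Lemma 3.1. Complete $p_n$ to a $\langle\cdot,\cdot\rangle_n$-orthonormal basis $p_n,q_n$ of the plane $R_n(M^\perp)$. This plane contains $\hat\nu_n$. From the definition of $p_n$ and (3.5),
$$|\langle\hat\nu_n,p_n\rangle_n|\le\tfrac2\ell\langle\nu_n,\zeta_n\rangle,\qquad\|\hat\nu_n\|_n\le h_n(\epsilon_n+\|Dq_n\|).\tag{3.6}$$

Now fix a unit vector $a\in H$ and put $a_n=\Pi_nR_na$. Then $\|a_n\|_n\le1$, and $\sum\|Da_n\|^2\le4$ by Lemma 2.4. Expanding $a_n$ in the basis gives
$$|\langle a_n,q_n\rangle_n|\,\|Dq_n\|\le\|Da_n\|+\epsilon_n.$$
Together with (3.6), this yields
$$|\langle\hat\nu_n,R_na\rangle_n|=|\langle\hat\nu_n,a_n\rangle_n|\le\tfrac2\ell\langle\nu_n,\zeta_n\rangle+h_n(2\epsilon_n+\|Da_n\|).$$
Apply (3.4) with $\xi=R_na$, noting that $\langle d_n,R_na\rangle_n=\langle d_n,a\rangle$. Since $\zeta_n\rightharpoonup0$, we obtain for large $N$
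$$|\langle\zeta_N,a\rangle|\le\sum_{n>N}|\langle d_n,a\rangle|\le\sum_{n>N}\Big(\tfrac2\ell\langle\nu_n,\zeta_n\rangle+2h_n\epsilon_n\Big)+3\Big(\sum_{n>N}h_n^2\Big)^{1/2}.$$
The right side does not depend on $a$ and tends to zero. Thus $\|\zeta_N\|\to0$, a contradiction. □

The next lemma is a comparison argument in the spirit of almost-orbits [16].

**Lemma 3.4.** *Let $0\in K$ and let $\{x_n\}$ be bounded and satisfy (3.1). Suppose that $\{u_n\}$ and $\{\operatorname{dist}(x_n,K)\}$ are in $\ell^2$, and that $\langle u_n,x_n-z\rangle\ge0$ for all $z\in K$. If every proximal sequence for $(S,K)$ converges strongly, then so does $\{x_n\}$.*

*Proof.* By (3.1), $\{x_n-x_{n+1}\}\in\ell^2$. Fix $N$ and let $\{\zeta_n\}_{n\ge N}$ be the proximal sequence with $\zeta_N=P_Kx_N$. By (3.2) and (3.3), the $\ell^2$ norms of $\{D\zeta_n\}_{n>N}$ and $\{\nu_n\}_{n>N}$ are bounded independently of $N$. For $\xi_n=x_n-\zeta_n$, we have
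$$\begin{aligned}
\tfrac12\big(\|\xi_{n+1}\|^2-\|\xi_n\|^2\big)&\le\langle x_{n+1}-x_n+S\zeta_{n+1}+\nu_{n+1},\xi_{n+1}\rangle\\
&\le\|u_n\|\|x_{n+1}-x_n\|+\eta_n(\eta_{n+1}+\|D\zeta_{n+1}\|)\\
&\quad+\eta_{n+1}\|D\zeta_{n+1}\|+\|\nu_{n+1}\|\operatorname{dist}(x_{n+1},K).
\end{aligned}$$
By the Cauchy–Schwarz inequality, the sum of the right side over $n\ge N$ tends to zero as $N\to\infty$. So does $\|\xi_N\|$. Hence $\sup_{n\ge N}\|\xi_n\|\to0$. Each comparison sequence is Cauchy, and therefore $\{x_n\}$ is Cauchy. □

We now return to (1.1). Put $\sigma_n=\gamma(1-\alpha_n)(1-\beta_n)$.

**Lemma 3.5.** *Assume (L), and suppose that the sequence in (1.1) converges weakly to $0$. Then (3.1) holds with $u_n=\sigma_nA^*r_n$ and $S=\frac12(Q_1+Q_1^*+Q_2+Q_2^*)$.*

*Proof.* Since $0\in\mathcal S$, we have $T=I-Q_1$ and $F=Q_2$. Thus $w_n=v_n-\lambda_nQ_2z_n$ and
$$x_n-x_{n+1}=u_n+(1-\alpha_n)Q_1l_n+(1-\alpha_n)(1-\beta_n)\lambda_nQ_2z_n.\tag{3.7}$$
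Take the inner product with $x_n$. The left side becomes $\frac12(\|x_n\|^2-\|x_{n+1}\|^2+\|x_n-x_{n+1}\|^2)$, which is summable. Also $\langle u_n,x_n\rangle\ge0$ by (2.1). By Lemma 2.3, the sequences $Q_1l_n$, $Q_2z_n$, $x_n-l_n$ and $x_n-z_n$ are in $\ell^2$. It follows that
$$\sum_n\big(\langle Q_1l_n,l_n\rangle+\langle Q_2z_n,z_n\rangle\big)<\infty.$$
Each $\langle Q_i\xi,\xi\rangle^{1/2}$ is a continuous seminorm, and $\|D\xi\|^2=\langle Q_1\xi,\xi\rangle+\langle Q_2\xi,\xi\rangle$. Hence $\{Dx_n\}\in\ell^2$. Angle-boundedness and (3.7) give the second inequality in (3.1). □

**Theorem 3.6.** *Assume (L). The sequence in (1.1) converges strongly in each of the following cases:*

(i) *$\operatorname{rank}A\le1$;*

(ii) *$\dim H_2=2$ and (G) holds.*

*Proof.* Let $\bar x$ be the weak limit. Translating $H_1$ by $\bar x$ and $H_2$ by $A\bar x$, we may assume that $\bar x=0$, so Lemma 3.5 applies. In case (i), use Lemma 3.2 with a closed hyperplane $M\subset\ker A$.

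In case (ii), we may assume by (i) that $A$ is onto. Put $M=\ker A$ and $K=A^{-1}(E)$. By Lemmas 3.3 and 3.4 and (2.1), it suffices to show that $\{\operatorname{dist}(x_n,K)\}\in\ell^2$.

Let $\pi_n=\|s_n-y_n\|+\|y_n-t_n\|$, which is in $\ell^2$, and let $\varrho_n=\operatorname{dist}(y_n,E)$. The sequence $\{y_n\}$ is bounded. Condition (G) and Lemma 2.2 with $w=P_Ey_n$ give
$$2\delta_1\mu\varrho_n^2\le\|s_n-w\|^2-\|t_n-w\|^2\le\pi_n(2\varrho_n+\pi_n).$$
Thus $\varrho_n=O(\pi_n)$, and $\operatorname{dist}(Ax_n,E)\le\|r_n\|+\pi_n+\varrho_n$ is in $\ell^2$. Since $A$ has a bounded right inverse, $\operatorname{dist}(x_n,K)=O(\operatorname{dist}(Ax_n,E))$. □

We turn to the counterexamples. Call $W:[1,\infty)\to[1,\infty)$ a *weight* if it has the following two properties:

- $W(\theta)/\theta$ is nondecreasing;
- for every $L>0$, there are arbitrarily large $\tau$ such that $W(\theta)\theta^{-L}$ is nondecreasing on $[\tau,2\tau]$.

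Then $W(\theta)\ge\theta$ and $W(\theta)/\theta\to\infty$. Call $\chi:\mathbb R^2\to[0,\infty)$ *flat* if $\chi(0)=0$ and, for some weight $W$,
$$\chi(\xi_1,\xi_2)\ge\frac{\theta\xi_2-\xi_1}{W(\theta)},\quad\forall\theta\ge1,\ (\xi_1,\xi_2)\in\mathbb R^2,\tag{3.8}$$
$$\chi(\xi_1,\xi_2)\le\frac{\xi_1}{W(\xi_1/\xi_2)},\quad\text{whenever }\xi_1\ge\xi_2>0.\tag{3.9}$$

**Lemma 3.7.** *Let $Q$ be a bounded linear operator on $H_1$ with nonclosed range, let $H_0=(\ker Q)^\perp$, and let $\chi$ be flat. There are linearly independent $a,b\in H_0$ and an orthonormal sequence $\{e_j\}\subset H_0$ with the following property. Put $\psi(x)=\chi(\langle a,x\rangle,\langle b,x\rangle)$ and $\Delta_j=2^{-j-2}\pi$. Suppose that $\Gamma\ge1$, $x_0=e_J$, $\|x_n\|\le1$, and*
$$\sum_n\big(\psi(x_n)+\|Qx_n\|\big)^2\le\Gamma,\tag{3.10}$$
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\Gamma\big(\psi(p)^2+\|Qp\|\big)\tag{3.11}$$
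*for all $n$ and all unit vectors $p$. Then $\limsup_n\|x_n\|\ge1-\sqrt{30\Gamma\Delta_J}$.*

*Proof.* **Step 1. Construction.** For $j\ge1$, put
$$N_j=2^{j+1},\qquad a_j=2^{-(j+1)^2},\qquad\rho_j=a_{j+2}^{-2},\qquad L_j=\frac{4\log\rho_j}{a_{j+1}\Delta_j}.$$
Note that $N_j\Delta_j=\pi/2$. Starting with $\tau_0=1$, we choose numbers $\tau_j$ and orthonormal vectors $e_j=Q^*\tilde e_j$ recursively. First take $\tau_j\ge2\tau_{j-1}$ such that
$$\frac{W(\tau_j)}{\tau_j}\ge\sum_{i<j}\|\tilde e_i\|\quad\text{and}\quad W(\theta)\theta^{-L_j}\text{ is nondecreasing on }[\tau_j,2\tau_j].\tag{3.12}$$
Then take a unit vector $e_j\in\operatorname{ran}Q^*$, orthogonal to $e_1,\dots,e_{j-1}$, with
$$\|Qe_j\|\le\rho_j^{-1}W(2\tau_j)^{-2}.\tag{3.13}$$

Such a vector exists. Indeed, let $Y=H_0\cap\{e_1,\dots,e_{j-1}\}^\perp$. If $Q$ were bounded below on $Y$, its range would be the sum of the closed space $Q(Y)$ and a finite-dimensional space, and hence closed. Moreover, $Y\cap\operatorname{ran}Q^*$ is dense in $Y$, because $\operatorname{ran}Q^*$ is dense in $H_0$ and invariant under $P_Y$.

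Finally, put $b_j=a_j/\tau_j$, $a=\sum a_je_j$ and $b=\sum b_je_j$. These two vectors are independent and have norm less than one.

**Step 2. The quarter circles.** For $0\le\phi\le\pi/2$, define
$$p_j(\phi)=\cos\phi\,e_j+\sin\phi\,e_{j+1},\qquad q_j(\phi)=p_j'(\phi),\qquad\theta_j(\phi)=\frac{\langle a,p_j(\phi)\rangle}{\langle b,p_j(\phi)\rangle}.$$
The component of $a-\theta_j(\phi)b$ in $\operatorname{span}\{e_j,e_{j+1}\}$ is orthogonal to $p_j(\phi)$. It therefore equals $\mu_j(\phi)q_j(\phi)$, where
$$\mu_j(\phi)=\frac{a_{j+1}b_j-a_jb_{j+1}}{\langle b,p_j(\phi)\rangle}\ge\frac{a_{j+1}b_j/2}{2b_j}=\frac{a_{j+1}}4.\tag{3.14}$$
Differentiation gives $(\log\theta_j)'=\mu_j/\langle a,p_j\rangle\ge a_{j+1}/4$. For $\phi\le\pi/2-\Delta_j$, we also have
$$\tau_j\le\theta_j(\phi)\le\tau_j\Big(1+\frac{a_{j+1}}{a_j\Delta_j}\Big)\le2\tau_j.$$
For $0\le k<N_j$, put $p_{j,k}=p_j(k\Delta_j)$ and $W_{j,k}=W(\theta_j(k\Delta_j))$. From (3.12) and (3.9),
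$$W_{j,k}\ge\rho_jW_{j,k-1},\qquad\psi(p_{j,k})\le1/W_{j,k}\qquad(1\le k<N_j).\tag{3.15}$$

**Step 3. Choice of times.** For $j\ge J$ and $1\le k<N_j$, put $m_{j,k}=\lceil W_{j,k-1}W_{j,k}\rceil$. By (3.10), there is an integer $n_{j,k}\in[m_{j,k},2m_{j,k})$ such that
$$\psi(x_{n_{j,k}})+\|Qx_{n_{j,k}}\|\le\sqrt{\Gamma/m_{j,k}}.\tag{3.16}$$
These times increase in the lexicographic order. Indeed, $n_{j,k}<4W_{j,k-1}W_{j,k}\le W_{j,k}^2$, and the next value of $m$ is at least $W_{j,k}^2$.

By (3.13) and (3.15),
$$n_{j,k}\big(\psi(p_{j,k})^2+\|Qp_{j,k}\|\big)\le4/\rho_j+8/\rho_j\le\Delta_j^2.$$
So (3.11) gives
$$\|x_{n_{j,k}}-p_{j,k}\|^2\le\|x_m-p_{j,k}\|^2+\Gamma\Delta_j^2\qquad(0\le m\le n_{j,k}).\tag{3.17}$$

**Step 4. The iterates do not fall behind on the circle.** Write $x=x_{n_{j,k}}$, and let $\theta,\mu,q$ be the values of $\theta_j,\mu_j,q_j$ at $(k-1)\Delta_j$. Then
$$a-\theta b=\sum_{i<j}(a_i-\theta b_i)e_i+\mu q+\sum_{i\ge j+2}(a_i-\theta b_i)e_i.$$
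For $i<j$, we have $|a_i-\theta b_i|\le\theta$ and $|\langle e_i,x\rangle|\le\|\tilde e_i\|\|Qx\|$. By (3.12), the inner product of the first sum with $x$ is at most $W(\theta)\|Qx\|$ in absolute value. The coefficients of the last sum lie in $[0,a_i]$, so its norm is at most $2a_{j+2}$. Hence (3.8), (3.15) and (3.16) yield
$$\mu\langle q,x\rangle\ge-W_{j,k-1}\big(\psi(x)+\|Qx\|\big)-2a_{j+2}\ge-\sqrt{\Gamma/\rho_j}-2a_{j+2}\ge-3\Gamma a_{j+2}.$$
By (3.14), $\langle q,x\rangle\ge-12\Gamma\,2^{-2j-5}\ge-\Gamma\Delta_j$.

On $[k\Delta_j,(k+1)\Delta_j]$ we have $\|q_j(\phi)-q\|\le2\Delta_j$, so $\langle q_j(\phi),x\rangle\ge-3\Gamma\Delta_j$. If $k+1<N_j$, integration gives
$$\|x-p_{j,k+1}\|^2=\|x-p_{j,k}\|^2-2\langle x,p_{j,k+1}-p_{j,k}\rangle\le\|x-p_{j,k}\|^2+6\Gamma\Delta_j^2.\tag{3.18}$$

**Step 5. Summation.** Put $d_{j,k}=\|x_{n_{j,k}}-p_{j,k}\|^2$. From (3.17), (3.18) and $\|p_{j+1,1}-p_{j,N_j-1}\|\le2\Delta_j$, we obtain
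$$d_{J,1}\le2\Gamma\Delta_J^2,\qquad d_{j,k+1}\le d_{j,k}+7\Gamma\Delta_j^2,\qquad d_{j+1,1}\le d_{j,N_j-1}+4\Delta_j+\Gamma\Delta_{j+1}^2.$$
Thus every $d_{j,k}$ is at most
$$\sum_{i\ge J}(7\Gamma N_i\Delta_i^2+4\Delta_i)\le15\Gamma\sum_{i\ge J}\Delta_i=30\Gamma\Delta_J.$$
Since $\|p_{j,k}\|=1$ and $n_{j,k}\to\infty$, the assertion follows. □

Recall that the exponential cone is
$$K_{\exp}=\operatorname{cl}\{(r,s,t)\in\mathbb R^3:s>0,\ se^{r/s}\le t\}.$$

**Theorem 3.8.** *Let $C_1=H_1$ and $f_1=0$, and let $T$ be linear and nonexpansive, with $I-T$ of nonclosed range. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\delta)\to0$ as $\delta\downarrow0$. There is a convex function $g:\mathbb R^2\to[0,\infty)$ with $g(0)=0$ such that, on each bounded set,*
$$g(y)\ge\omega(\delta)\delta^2\quad\text{whenever }\delta=\operatorname{dist}(y,\operatorname{argmin}g)>0\text{ is small enough},\tag{3.19}$$
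*and the conclusion below holds for each of the following second problems:*

(a) *$H_2=\mathbb R^3$, $C_2=K_{\exp}$ and $f_2=0$;*

(b) *$H_2=C_2=\mathbb R^2$ and $f_2(y,z)=g(z)-g(y)$.*

*There is an operator $A:H_1\to H_2$ of rank two such that, for all admissible parameters and every $\varepsilon\in(0,1)$, some unit vector $x_0$ gives a sequence (1.1) with*
$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge1-\varepsilon,\quad\forall n\ge0.$$

*Proof.* In both cases (b1)–(b4) hold with any $c_1,c_2>0$. Also $0\in\mathcal S$ and $w_n=v_n$. In each case we choose a flat $\chi$, take $a,b,\psi$ from Lemma 3.7 with $Q=I-T$, and prove
$$\|v_n-p\|^2\le\|x_n-p\|^2-c\,\psi(x_n)^2+c'\psi(p)^2,\quad\forall p\in H_1,\tag{3.20}$$
where $c,c'>0$ depend only on the parameters.

*Case (a).* Put $W(\theta)=e^\theta$ and $\chi(\xi_1,\xi_2)=\operatorname{dist}((-\xi_1,\xi_2,0),K_{\exp})$. For $\xi_1\ge\xi_2>0$, we have $\chi\le\xi_2e^{-\xi_1/\xi_2}$, which gives (3.9). The tangent line to the exponential function at $1-\theta$ shows that
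$$e^{1-\theta}(r+\theta s)-t\le0\quad\text{on }K_{\exp}.$$
For $\theta\ge1$, this linear functional has norm at most $\sqrt3<e$, which gives (3.8).

Define $Ax=(-\langle a,x\rangle,\langle b,x\rangle,0)$. Then $t_n=P_{K_{\exp}}Ax_n$ and $\|r_n\|=\psi(x_n)$. The projection inequality gives
$$\langle r_n,Ax_n-Ap\rangle\ge\psi(x_n)^2-\psi(x_n)\psi(p).$$
Since $\gamma\|A\|^2<1$, (3.20) follows with $c=\gamma/2$ and $c'=2\gamma$.

*Case (b).* Choose $\vartheta_1\ge1$ and $\vartheta_{i+1}\ge2\vartheta_i$ such that $32\cdot4^{i^2}\omega(\theta^{-1/2})\le1$ for $\theta\ge\vartheta_i$. Let $k$ be the continuous function that equals $1$ on $[1,\vartheta_1]$, is proportional to $\theta^i$ on $[\vartheta_i,2\vartheta_i]$, and is constant on $[2\vartheta_i,\vartheta_{i+1}]$. Then $W(\theta)=\theta k(\theta)$ is a weight. Since $k\le2^{i^2}$ on $[1,\vartheta_{i+1}]$,
$$32\,k(\theta)^2\omega(\theta^{-1/2})\le1\qquad(\theta\ge\vartheta_1).\tag{3.21}$$
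Put
$$\chi(\xi_1,\xi_2)=\max\Big\{0,\,-\xi_1,\,-\xi_2,\ \sup_{\theta\ge1}\frac{\theta\xi_2-\xi_1}{W(\theta)}\Big\},\qquad g=\tfrac12\chi^2.$$
The function $\chi$ is convex and $\sqrt2$-Lipschitz, and its zero set is $[0,\infty)\times\{0\}$. It satisfies (3.8) by definition. If $\xi_1\ge\xi_2>0$, only $\theta>\xi_1/\xi_2$ gives a positive term. So $\chi\le\xi_2/k(\xi_1/\xi_2)$, which is (3.9).

Let $y=(\xi_1,\xi_2)$ lie in a fixed bounded set, at a small distance $\delta>0$ from the zero set. Either $\max\{-\xi_1,-\xi_2\}\ge\delta/2$ or $\xi_2\ge\delta/2$. Taking $\theta=\delta^{-2}$ in the latter case, we obtain $\chi(y)\ge\delta/(4k(\delta^{-2}))$ in both. Now (3.21) gives (3.19).

Define $Ax=(\langle a,x\rangle,\langle b,x\rangle)$. Here $r_n\in\lambda_n\partial g(t_n)$, so
$$\langle r_n,Ax_n-Ap\rangle\ge\|r_n\|^2+\lambda_n\big(g(t_n)-g(Ap)\big).$$
Consequently,
$$\|v_n-p\|^2\le\|x_n-p\|^2-\gamma\big(\|r_n\|^2+\lambda_n\chi(t_n)^2\big)+\gamma\lambda_n\psi(p)^2.$$
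Since $\psi(x_n)\le\chi(t_n)+\sqrt2\|r_n\|$, this implies (3.20).

*Conclusion in both cases.* Let $x_0=e_J$. By Lemma 2.3, $\|x_n\|\le1$ and $\|l_n\|\le1$. Inequalities (2.2) and (3.20) with $p=0$ bound $\sum\psi(x_n)^2$. Lemma 2.3 bounds $\sum\|Qx_n\|^2$, because $\|Qx_n\|\le\|x_n-Tl_n\|+\|l_n-x_n\|$. Neither bound depends on $J$. For a unit vector $p$, (3.20) gives
$$\|Tl_n-p\|^2\le(\|l_n-p\|+\|Qp\|)^2\le\|x_n-p\|^2+c'\psi(p)^2+6\|Qp\|,$$
and by convexity the same bound holds for $\|x_{n+1}-p\|^2$.

Thus (3.10) and (3.11) hold with some $\Gamma$ independent of $J$. Choose $J$ with $30\Gamma\Delta_J\le\varepsilon^2$. Since $\{\|x_n\|\}$ is nonincreasing, Lemma 3.7 gives $\|x_n\|\ge1-\varepsilon$ for all $n$.

Finally, $\ker Q=\ker Q^*$ because $T$ is a linear contraction. Hence $T(H_0)\subset H_0$. The vector $x_0$ and the range of $A^*$ lie in $H_0$, so all iterates do too. By Theorem 2.1, they converge weakly to a point of $H_0\cap\ker Q=\{0\}$. □

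**Corollary 3.9.** *Let $C_1=H_1$ and $f_1=0$, and let $T$ be linear and nonexpansive. The following are equivalent:*

(i) *$I-T$ has closed range;*

(ii) *every sequence (1.1) with $A$ of finite rank converges strongly;*

(iii) *every sequence (1.1) with $A$ of rank two, $C_2=K_{\exp}$ and $f_2=0$ converges strongly.*

*Proof.* Clearly (ii) implies (iii), and Theorem 3.8 shows that (iii) implies (i). Assume (i) and put $P=P_{Fix(T)}$. Lemma 2.3 gives $x_n-Tx_n\to0$, so $x_n-Px_n\to0$. Since $PT=P$, the weakly convergent sequence $\{Px_n\}$ lies in the finite-dimensional affine space $Px_0+P(\operatorname{ran}A^*)$. It therefore converges strongly. □

## 4. An example

We specialize the construction to a diagonal operator and transfer it to the proximal point algorithm.

**Example 4.1.** On $H_1=\ell^2$, let $S(\xi_1,\xi_2,\dots)=(\xi_1,\xi_2/2,\xi_3/3,\dots)$, $T=I-S$ and $f_1=0$. Condition (L) holds, and $S$ has nonclosed range. Theorems 3.6 and 3.8 both apply, so all four rows of the table in Section 1 occur for this one mapping $T$.

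Take $a$, $b$, $A$ and a sequence $\{x_n\}$ from Theorem 3.8(a), and consider the conic program
$$\min_{(x,t)\in\ell^2\times\mathbb R}\ \tfrac12\langle Sx,x\rangle+\tfrac12t^2\quad\text{subject to}\quad(-\langle a,x\rangle,\langle b,x\rangle,t)\in K_{\exp}.\tag{4.1}$$
Its unique solution is $0$. We claim that the proximal point algorithm with unit step size fails to converge strongly from some feasible starting point.

Put $\tilde S=S\oplus1$, $\tilde A(x,t)=Ax+(0,0,t)$ and $K=\tilde A^{-1}(K_{\exp})$. Set $\tilde x_n=(x_n,0)$ and $\tilde u_n=\sigma_n\tilde A^*r_n$. The last coordinate of $\tilde u_n$ is square summable, so Lemma 3.5 shows that these sequences satisfy (3.1) for $\tilde S$. By (2.1), $\langle\tilde u_n,\tilde x_n-z\rangle\ge0$ for all $z\in K$. Since $\tilde A$ is onto, $\operatorname{dist}(\tilde x_n,K)=O(\|r_n\|)$ is in $\ell^2$. If every proximal sequence for $(\tilde S,K)$ converged strongly, Lemma 3.4 would make $\{x_n\}$ converge strongly. This proves the claim.

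The constraint in (4.1) involves three linear functionals. By Lemma 3.3, strong convergence holds whenever it is replaced by a closed convex constraint on two bounded linear functionals that is satisfied at the origin. Hence the codimension in Lemma 3.3 is also the largest possible.
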